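\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}

\title{Independent Blocks and Exact Wasserstein Asymptotics\\ for Empirical Measures of Contractive Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the empirical measure of $n$ steps of a contractive Markov chain on a Polish space. Our main result couples it with the empirical measure of independent blocks of length $m$. The relative error in the $p$-Wasserstein distance decays as a power of $m$, uniformly in $n$, the state space, and the invariant measure. The proof combines greedy online matching with a linearization of the distance. Two limit theorems follow for $p=1$. First, suppose that the i.i.d.\ rate is slower than $n^{-1/2}$ and is not caused by sets of small mass. Then a chain which does not repeat states has asymptotically the same error as an i.i.d.\ sample, with ratio one, however weak the contraction. Second, the chain satisfies the uniform central limit theorem over Lipschitz functions, with bounded means, if and only if the i.i.d.\ sample does.
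\end{abstract}

\noindent\textbf{\textit{Mathematics Subject Classification---}} 60B10, 60B12, 60J05, 65C05

\noindent\textbf{\textit{Keywords---}} Empirical Measure, Markov Chains, Wasserstein Distance, Coupling, Central Limit Theorem

\section{Introduction and main results}

\subsection{Empirical measures}

Let $(\X,d)$ be a complete separable metric space. Given a Markov chain $X_0,X_1,\ldots$ on $\X$ with invariant distribution $\mu$, and independent variables $Y_1,Y_2,\ldots$ with law $\mu$, put
\[
\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \nu_n=\frac1n\sum_{i=1}^n\delta_{Y_i}.
\]
We ask what exactly is lost, in the Wasserstein distance $W_p$, when $\mu$ is approximated by $\mu_n$ instead of $\nu_n$.

The independent case is classical \cite{Dudley,AKT,DSS,FG}. For Markov chains, upper bounds under $L^2$ mixing conditions are given in \cite{BLG,FG}. These conditions can fail for contractive chains, whose transition probabilities may all be singular with respect to $\mu$. For a chain with contraction rate $\kappa$ on a bounded subset of $\R^d$, $d\ge3$, Kloeckner \cite{Kloeckner} bounded $\E W_1(\mu_n,\mu)$ by $((1-\kappa)n)^{-1/d}$ times a power of a logarithm. Riekert \cite{Riekert}, whose paper is our starting point, extended this to unbounded state spaces under moment conditions. Recent upper bounds in continuous time appear in \cite{SWWZ,PP}.

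Such bounds identify neither the leading constant nor the limit law of the error. For these one would like to replace the chain by independent blocks. The usual block couplings \cite{Berbee,DP} preserve the time index. After a gap of $r$ steps they leave a displacement of order $\kappa^r$, so the gaps must grow with $n$. We show that if the order of the sample is given up, blocks of a length \emph{independent of $n$} suffice. The closest result we know is due to de Bernardini, Gallesco \& Popov \cite{BGP}. They compare $\mu_n$ with $\nu_n$ uniformly in $n$ when the transition density is uniformly close to $1$. We need no densities and no assumption on the dimension.

\subsection{Contractive Markov chains}

Fix $p\in[1,\infty)$ and let $\cP_p$ be the set of probability measures on $\X$ with finite $p$-th moment. Let $P$ be the transition kernel, with $P(x,\cdot)\in\cP_p$ for all $x$. We write $Pf$ and $\nu P$ for its actions on functions and measures.

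\begin{assumption}\label{ass:con}
There are $D\ge1$ and $\kappa\in(0,1)$ such that the chains started at any $x,y\in\X$ have a coupling $(X_r,X_r')_{r\ge0}$, measurable in $(x,y)$, with
\[
\bigl(\E\, d(X_r,X_r')^p\bigr)^{1/p}\le \eta_r\, d(x,y),\qquad \eta_r:=D\kappa^r,\qquad r\in\N.
\]
\end{assumption}

For $D=1$ this is equivalent to $W_p(P(x,\cdot),P(y,\cdot))\le\kappa\, d(x,y)$, by iterating optimal couplings \cite[Corollary 5.22]{Villani}. When also $p=1$, it is Ollivier's condition of positive Ricci curvature \cite{Ollivier}. Allowing $D>1$ covers contraction in a bi-Lipschitz equivalent metric. In that case we ask for more than \cite{Kloeckner,Riekert}, where the coupling may depend on $r$.

By the fixed point theorem there is a unique invariant $\mu\in\cP_p$. We exclude the trivial case of a Dirac mass. For random probability measures $\alpha,\beta$ write
\[
\Delta(\alpha,\beta)=\bigl(\E\, W_p(\alpha,\beta)^p\bigr)^{1/p}.
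\]
A chain with initial law $\gamma_0\in\cP_p$ can be coupled with the stationary one so that their empirical measures are at $\Delta$-distance at most
\begin{equation}\label{eq:start}
D\,W_p(\gamma_0,\mu)\,((1-\kappa)n)^{-1/p}.
\end{equation}
We therefore take the chain to be stationary, and set
\[
a_n=a_n(\mu)=\Delta(\nu_n,\mu),\qquad b_n=\Delta(\mu_n,\mu).
\]
The letters $c,C$ denote positive constants that depend only on $p$ and may change from line to line. We write $A\lesssim B$ if $A\le (2D/(1-\kappa))^C B$. These constants never depend on $\X$, $\mu$, or $n$.

\subsection{Approximation by independent blocks}

Concatenate independent copies of $(X_1,\ldots,X_m)$, and let $\mu_n^{(m)}$ be the empirical measure of the first $n$ terms. This describes a chain that is restarted from $\mu$ every $m$ steps. Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:con}, for all $m,n\in\N$ there is a coupling of $\mu_n$ and $\mu_n^{(m)}$ such that
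\[
\Delta\bigl(\mu_n,\mu_n^{(m)}\bigr)\lesssim m^{-1/(5p^2)}\,a_n .
\]
\end{theorem}

The right-hand side is also small compared with the error of the chain itself.

\begin{prop}\label{prop:order}
Under Assumption \ref{ass:con}, we have $a_n\lesssim b_n\lesssim a_n$ for all $n$.
\end{prop}

Together with the triangle inequality, the two statements give
\[
\Bigl(\E\,\bigl|W_p(\mu_n,\mu)-W_p(\mu_n^{(m)},\mu)\bigr|^p\Bigr)^{1/p}\lesssim m^{-1/(5p^2)}\,b_n .
\]
Thus independent blocks determine the entire law of the normalized error to any accuracy $\varepsilon$. The block length needed is polynomial in $D/((1-\kappa)\varepsilon)$. We have not optimized the exponent.

The proof keeps a pool of independent short runs started at fixed sites. The chain repeatedly follows the nearest unused run, and the pool is refilled with runs close to independent stationary ones. Up to small displacements, the two empirical measures then differ by the initial pool minus the final pool. That difference is negligible because a small fraction of an i.i.d.\ sample carries only a small fraction of its Wasserstein error (Lemma \ref{lem:sparse}).

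\subsection{Limit theorems}

In this subsection $p=1$. By \eqref{eq:start}, both theorems below remain true for every initial law in $\cP_1$.

We begin with rates slower than $n^{-1/2}$. Fix $o\in\X$. For a measure $0\le\sigma\le\mu$ let $\sigma^\circ=\sigma+(1-\sigma(\X))\delta_o$. The next assumption concerns only independent samples. It says that parts of $\mu$ with small mass contribute little to the error.

\begin{assumption}\label{ass:spread}
We have $\sqrt n\,a_n\to\infty$. Moreover, for every $\varepsilon>0$ there is $\delta>0$ such that $\limsup_n a_n(\sigma^\circ)/a_n(\mu)\le\varepsilon$ whenever $0\le\sigma\le\mu$ and $\sigma(\X)\le\delta$.
\end{assumption}

\begin{theorem}\label{thm:one}
Suppose that Assumptions \ref{ass:con} and \ref{ass:spread} hold with $p=1$, and that the stationary chain satisfies $\prob(X_r=X_0)=0$ for all $r\ge1$. Then
\[
\frac{W_1(\mu_n,\mu)}{\E\, W_1(\nu_n,\mu)}\longrightarrow 1\qquad\text{in }L^1 .
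\]
\end{theorem}

In this regime the asymptotic effective sample size is $n$, rather than the $(1-\kappa)n$ appearing in \cite{Kloeckner,Riekert}. The condition on repetitions holds whenever the measures $P(x,\cdot)$ have no atoms. It cannot be dropped. Indeed, let $P(x,\cdot)=\kappa\delta_x+(1-\kappa)\mu$ with $\mu$ uniform on $[0,1]^d$, $d\ge3$. Then $\mu_n$ has about $(1-\kappa)n$ atoms, so its error is at least of order $((1-\kappa)n)^{-1/d}$.

Assumption \ref{ass:spread} can be checked with the following criterion.

\begin{prop}
Let $\X\subset\R^d$ be compact. Put $r_n=\sqrt{\log(2n)/n}$ if $d=2$ and $r_n=n^{-1/d}$ if $d\ge3$. If $\liminf_n a_n/r_n>0$, then Assumption \ref{ass:spread} holds.
\end{prop}

\begin{proof}
Clearly $\sqrt n\,a_n\to\infty$. By \cite{BL} there is $M$ with $a_n(\nu)\le Mr_n$ for all $n$ and all probability measures $\nu$ on $\X$. Let $t=\sigma(\X)$. Condition on the number $T\sim\mathrm{Bin}(n,t)$ of sample points drawn from the part $\sigma$ of $\sigma^\circ$. With $r_0=0$, Jensen's inequality gives
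\[
n\,a_n(\sigma^\circ)\le M\,\E[Tr_T]+\operatorname{diam}(\X)\,\E|T-nt|\le M\sqrt t\,nr_n+O(\sqrt n).\qedhere
\]
\end{proof}

The criterion applies to the uniform measure on $[0,1]^d$ for all $d\ge2$ \cite{Dudley,AKT}. One example is the chain $x\mapsto(x+e)/2$ with $e$ uniform on $\{0,1\}^d$, whose transitions are singular. Its time reversal is the doubling map. Hence orbits of that map from a uniform starting point have the same first-order $W_1$ error as independent points.

We turn to the rate $n^{-1/2}$. For a signed measure $\xi$ with finite first moment let
\[
|\xi|_*=\sup\{\xi(f):\operatorname{Lip}(f)\le1,\ f(o)=0\}.
\]
Let $\mathbb B$ be the completion under $|\cdot|_*$ of the space of such measures with total mass zero. It is a separable Banach space, and its dual consists of the Lipschitz functions vanishing at $o$. Convergence in law in $\mathbb B$ is the uniform central limit theorem over $1$-Lipschitz functions.

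\begin{theorem}\label{thm:clt}
Under Assumption \ref{ass:con} with $p=1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sqrt n(\nu_n-\mu)$ converges in law in $\mathbb B$.
\item[(b)] $\sqrt n(\mu_n-\mu)$ converges in law in $\mathbb B$, and $\sup_n\sqrt n\,b_n<\infty$.
\end{enumerate}
In this case the limit $G$ in (b) is centered Gaussian with
\[
\var G(f)=\var_\mu f+2\sum_{r\ge1}\operatorname{Cov}_\mu(f,P^rf),
\]
and $\sqrt n\,W_1(\mu_n,\mu)\to|G|_*$ in law.
\end{theorem}

Earlier empirical central limit theorems for contractive chains rely on bracketing conditions \cite{Durieu}. Theorem \ref{thm:clt} transfers any i.i.d.\ criterion without loss. For instance, on $\R$ statement (a) holds exactly when the distribution function $F$ of $\mu$ satisfies $\int\sqrt{F(1-F)}<\infty$ \cite{BGM}.

\section{Proofs}

\subsection{Linearization of the distance}

We first replace $\Delta$ by a seminorm. It plays the role that negative Sobolev norms play in \cite{AST}. Call a pair of functions $(f,g)$ \emph{admissible} if $g\colon\X\to[0,\infty)$ is $1$-Lipschitz and
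\[
|f(x)-f(y)|\le d(x,y)\bigl(g(x)+d(x,y)\bigr)^{p-1}\qquad\text{for all }x,y.
\]
For a random signed measure $\xi$ of total mass zero and for $a,t>0$, define
\[
H_t(\xi)=\sup_{(f,g)\text{ admissible}}\bigl(\xi(f)-t\mu(g^p)\bigr),\qquad
\|\xi\|_a=\inf_{t>0}\bigl(ta+a^{1-p}\,\E H_t(\xi)\bigr).
\]
For $p=1$ this is simply $\E|\xi|_*$. Every $\xi$ below is a linear combination of $\cP_p$-valued random variables with integrable $p$-th moments. The function $H_t$ is lower semicontinuous in these variables, hence measurable.

The function $H_t$ is nonnegative, even and convex. It also satisfies $H_{st}(s\xi)=sH_t(\xi)$ and $H_{s+t}(\xi+\xi')\le H_s(\xi)+H_t(\xi')$. Therefore $\|\cdot\|_a$ is a seminorm which depends only on the law of $\xi$ and does not increase under conditional expectations. Its triangle inequality extends to series with almost surely finitely many nonzero terms.

These properties give the usual inequalities for independent random signs $\varepsilon_i$, with the usual proofs by conditioning \cite[Chapters 4 and 6]{LT}:
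\begin{align}
&\tfrac12\Bigl\|\sum\xi_i\Bigr\|_a\le\Bigl\|\sum\varepsilon_i\xi_i\Bigr\|_a\le2\Bigl\|\sum\xi_i\Bigr\|_a
&&\text{for independent centered }\xi_i,\label{eq:sym}\\
&\Bigl\|\sum\varepsilon_is_i\xi_i\Bigr\|_a\le\Bigl\|\sum\varepsilon_is_i'\xi_i\Bigr\|_a
&&\text{if }|s_i|\le|s_i'|,\label{eq:contr}\\
&\E|s_1|\,\Bigl\|\sum\varepsilon_i\xi_i\Bigr\|_a\le\Bigl\|\sum s_i\xi_i\Bigr\|_a
&&\text{for i.i.d.\ symmetric $s_i$ independent of $(\xi_i)$}.\label{eq:jen}
\end{align}

\begin{lemma}\label{lem:lin}
Let $\alpha,\beta$ be random probability measures, let $w=\Delta(\alpha,\beta)$, and suppose that $A=a+w+\Delta(\beta,\mu)$ is finite. Then
\begin{equation}\label{eq:lin}
c\,w\,(w/A)^{p-1}\le\|\alpha-\beta\|_a\le C\,w\,(A/a)^{p-1}.
\end{equation}
Moreover, $\|\xi P^r\|_a\le D^p\kappa^r\|\xi\|_a$ for all $\xi$ and $r$.
\end{lemma}

\begin{proof}
We may assume $w>0$. Put $h=2^{p-1}$, $W=W_p(\alpha,\beta)$ and $V=W_p(\beta,\mu)$.

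Let $(f,g)$ be admissible and $G=\|g\|_{L^p(\mu)}$. Then $\|g\|_{L^p(\beta)}\le G+V$. H\"older's inequality gives, for every $s>0$,
\[
(\alpha-\beta)(f)\le W(G+V+W)^{p-1}\le s^{1-p}W^p+s(G+V+W)^p .
\]
Hence $H_{hs}(\alpha-\beta)\le s^{1-p}W^p+hs(V+W)^p$. The choice $s=w/A$ proves the upper bound.

For the lower bound fix a realization, and write $Q_s\varphi(x)=\inf_y(\varphi(y)+s\,d(x,y)^p)$. Kantorovich duality \cite[Theorem 5.10]{Villani} provides a bounded continuous $\varphi$ with $\alpha(Q_1\varphi)-\beta(\varphi)\ge W^p/2$. Integrate the inequality $Q_1\varphi(x)\le Q_h\varphi(z)+h\,d(x,z)^p$ against an optimal plan. This shows that $\ell=\varphi-Q_h\varphi\ge0$ satisfies $\beta(\ell)\le hW^p$. Set
\[
g(x)=\inf_z\bigl(\ell(z)^{1/p}+d(x,z)\bigr),\qquad \psi=Q_{2h^2}\varphi .
\]
Then $g$ is $1$-Lipschitz and $\|g\|_{L^p(\mu)}\le2W+V$. Since $Q_1\varphi\le\psi\le\varphi$, we also have $(\alpha-\beta)(\psi)\ge W^p/2$.

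Fix $x,z$. In the infimum defining $\psi(x)$ we may restrict to those $y$ with $\varphi(y)+2h^2d(x,y)^p\le\varphi(z)+2h^2d(x,z)^p$. We always have
\[
\varphi(z)-\varphi(y)\le\ell(z)+h\,d(y,z)^p\le\ell(z)+h^2d(x,y)^p+h^2d(x,z)^p,
\]
so these $y$ satisfy $d(x,y)\le3(\ell(z)^{1/p}+d(x,z))$. Use them as competitors for $\psi(x')$ and optimize over $z$. This yields
\[
\psi(x')-\psi(x)\le2h^2p\,d(x,x')\bigl(3g(x)+d(x,x')\bigr)^{p-1}.
\]
As $g$ is $1$-Lipschitz, $(c\psi,g)$ is admissible. So is $(cs^{p-1}\psi,sg)$ for $0<s\le1$. With $s=a/(2A)$ we get $\E H_t(\alpha-\beta)\ge cs^{p-1}w^p-ta^p$ for every $t$, which proves the lower bound.

Finally, let $(f,g)$ be admissible and $g_r=(P^rg^p)^{1/p}$. Then $g_r$ is $\eta_r$-Lipschitz and $\mu(g_r^p)=\mu(g^p)$. By H\"older's inequality,
\[
|P^rf(x)-P^rf(y)|\le\eta_r\,d(x,y)\bigl(g_r(x)+\eta_r\,d(x,y)\bigr)^{p-1}.
\]
Thus $(P^rf/(D^p\kappa^r),g_r/D)$ is admissible, and the last claim follows.
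\end{proof}

\subsection{Estimates for independent samples}

Let $Z_k=k(\nu_k-\mu)$. For $k\le l$, the measure $Z_k$ is a conditional expectation of $Z_l$, so $\|Z_k\|_a\le\|Z_l\|_a$. We also have
\begin{equation}\label{eq:doubling}
a_l\le a_k\le C\,(l/k)\,a_l\qquad(k\le l).
\end{equation}
The first inequality follows from convexity of $W_p^p$ by averaging over subsamples of size $k$. The second follows from \eqref{eq:lin} with $a=a_k$.

From now on, a seminorm without subscript is taken at the scale $a=a_n$.

\begin{lemma}\label{lem:sparse}
Let $k\le\min(l,n)$, $J\in\N$ and $w=(k/n)^{1/p}a_l$. Then
\begin{equation}\label{eq:amp}
\sqrt J\,\|Z_k\|\le C\|Z_{Jl}\|+CJnw\,(1+w/a_n)^{p-1}.
\end{equation}
In particular, for all $k\le n$,
\begin{equation}\label{eq:sparse}
\|Z_k\|/n\le C\,(k/n)^{1/(4p)}a_n .
\end{equation}
\end{lemma}

\begin{proof}
Take $J$ further independent samples of size $l$. Match $Y_1,\ldots,Y_l$ to each of them, choosing uniformly among the optimal matchings. Let $Y_{ij}$ be the partner of $Y_i$ in the $j$-th sample. By exchangeability, $\E\, d(Y_i,Y_{ij})^p\le(2a_l)^p$. With independent signs $\varepsilon_{ij}$, put
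\[
\xi=\sum_{j\le J}\sum_{i\le k}\varepsilon_{ij}(\delta_{Y_{ij}}-\mu),\qquad
\xi'=\sum_{i\le k}\Bigl(\sum_{j\le J}\varepsilon_{ij}\Bigr)(\delta_{Y_i}-\mu).
\]
The measure $\xi$ arises from the signed sum over all $Jl$ new points by averaging out the signs of the unselected points. Hence $\|\xi\|\le2\|Z_{Jl}\|$ by \eqref{eq:sym}. By \eqref{eq:jen} and \eqref{eq:sym}, we have $\|\xi'\|\ge c\sqrt J\|Z_k\|$.

Let $\beta_j^\pm$ be obtained from $\nu_n$ by moving $Y_i$ to $Y_{ij}$ for those $i\le k$ with $\varepsilon_{ij}=\pm1$. Then $\Delta(\beta_j^\pm,\nu_n)\le2w$ and $\xi-\xi'=n\sum_j(\beta_j^+-\beta_j^-)$. Now \eqref{eq:lin} gives \eqref{eq:amp}.

For \eqref{eq:sparse}, take $J=\lfloor(n/k)^{1/(2p)}\rfloor$ and $l=\lfloor n/J\rfloor\ge k$. By \eqref{eq:doubling}, $w\le Ca_n/J$. Also $\|Z_{Jl}\|\le\|Z_n\|\le Cna_n$.
\end{proof}

The next lemma is needed only for the lower bound in Proposition \ref{prop:order}.

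\begin{lemma}\label{lem:decay}
Let $\rho=\frac1n\sum_{j\le n}\delta_{z_j}$ satisfy $W_p(\rho,\mu)\le\delta a_n$ with $\delta\le1$. Then for all $L\in\N$,
\[
a_{Ln}\le C\,(L^{-1/2}+\delta)^{1/p}a_n .
\]
\end{lemma}

\begin{proof}
Let $e_j=(\delta_{z_j}-\rho)/n$. Let $U_1,U_2,\ldots$ be independent and uniform on $\{1,\ldots,n\}$, and put $\zeta_L=\sum_{i\le Ln}e_{U_i}$. Couple each $z_{U_i}$ optimally with $Y_i$. By \eqref{eq:lin}, $\|\zeta_L/L-(\nu_{Ln}-\mu)\|\le C\delta a_n$. In view of the lower bound in \eqref{eq:lin}, it suffices to prove $\|\zeta_L\|\le C\sqrt L\,a_n$.

Let $s_1^L,\ldots,s_n^L$ be independent, each the difference of two independent Poisson variables with mean $L$. Attach to every $i\le Ln$ a Poisson$(1)$ number of independent uniform indices, the first of which, if there is one, is $U_i$. The resulting counts are independent Poisson$(L)$ variables. Subtracting an independent copy and conditioning on $(U_i)$ shows that
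\[
(1-e^{-1})\|\zeta_L\|\le\Bigl\|\sum s_j^Le_j\Bigr\|.
\]
For $t\ge0$ we have $\E\exp(ts_1^L/\sqrt L)=\exp(2L(\cosh(t/\sqrt L)-1))\le\exp(e^t-1)$. For $h\in\N$, the choice $t=\log(4h)$ gives
\[
\prob(|s_1^L|\ge4h\sqrt L)\le2e^{-1}\Bigl(\frac e{4h}\Bigr)^{4h}\le\frac{2e^{-2}}{h!}\le\prob(|s_1^1|\ge h).
\]
So $|s_1^L|$ is stochastically dominated by $4\sqrt L(1+|s_1^1|)$. By \eqref{eq:contr} and \eqref{eq:jen},
\[
\Bigl\|\sum s_j^Le_j\Bigr\|\le C\sqrt L\,\Bigl\|\sum s_j^1e_j\Bigr\|\le C\sqrt L\,\Bigl\|\sum_{i\le T}e_{U_i}\Bigr\|,
\]
where $T$ is an independent Poisson$(n)$ variable.

Cut the last sum into groups of $n$ terms, numbered $h=0,1,\ldots$. Group $h$ is a conditional expectation of a copy of $\mathbf 1_{\{T>hn\}}\zeta_1$. By \eqref{eq:lin}, its seminorm is at most $C\,\prob(T>hn)^{1/p}a_n$. Since $\prob(T>hn)\le e^{2-h}$, these bounds sum to at most $Ca_n$.
\end{proof}

\subsection{Construction of the coupling}

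Put $K=\lceil4^p\rceil$. For $p=1$ the next lemma is a known bound for greedy online transportation with enlarged capacities \cite{CFFHT,AAP}, a model introduced in \cite{KP}. We give a short proof for all $p$.

\begin{lemma}\label{lem:greedy}
Let $x_1,\ldots,x_k$ and $z_1,\ldots,z_k$ have empirical measures $\alpha$ and $\rho$. Assign each $x_i$ in turn to a nearest site $z_{j(i)}$ among those indices used fewer than $K$ times so far. Then
\[
\Bigl(\frac1k\sum_{i\le k}d(x_i,z_{j(i)})^p\Bigr)^{1/p}\le2W_p(\alpha,\rho).
\]
\end{lemma}

\begin{proof}
Let $f$ be the distance to the nonempty set of sites used fewer than $K$ times at the end. Then $d(x_i,z_{j(i)})\le f(x_i)$, and hence $f(z_{j(i)})\le2f(x_i)$. Every site with $f>0$ is used $K$ times, so $K\rho(f^p)\le2^p\alpha(f^p)$. Since $f$ is $1$-Lipschitz,
\[
\|f\|_{L^p(\alpha)}\le\|f\|_{L^p(\rho)}+W_p(\alpha,\rho)\le\tfrac12\|f\|_{L^p(\alpha)}+W_p(\alpha,\rho).\qedhere
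\]
\end{proof}

Fix $m,k,J\in\N$ and sites $z_1,\ldots,z_k$ with empirical measure $\rho$. A \emph{run from $x$} has the law of $(X_1,\ldots,X_m)$ given $X_0=x$. To draw a run from $x$ \emph{alongside} a given run from $y$ means to sample it from the conditional law under the coupling of Assumption \ref{ass:con}, using fresh randomness. A \emph{layer} consists of $k$ independent runs, one from each site. For a $k$-tuple of runs $\lambda$ and $r\le m$, let $\lambda[r]$ be the empirical measure of their $r$-th points.

Cut $X_1,\ldots,X_{Jkm}$ into $J$ segments $\chi_1,\ldots,\chi_J$, each made of $k$ consecutive runs. Set
\[
q=W_p(\rho,\mu),\qquad u=\Delta\Bigl(\frac1k\sum_{i=1}^k\delta_{X_{im}},\mu\Bigr).
\]
By stationarity, $\Delta(\chi_j[r],\mu)=u$ for all $j$ and $r$. The same holds for the empirical measure of the $k$ starting points in a segment. By convexity, $u\le a_1<\infty$.

The following construction is in the spirit of the stack representation of Markov chains \cite{DF} and of soft local times \cite{PT}.

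\begin{lemma}\label{lem:pool}
The chain can be realized together with independent layers $\lambda_1,\ldots,\lambda_J$, further layers $\pi_s,\pi_s'$ for $s\le K$, and $k$-tuples of runs $U_j,V_j$ for $j\le J$, such that for all $r\le m$,
\begin{gather*}
\sum_{s\le K}\pi_s[r]+\sum_{j\le J}V_j[r]=\sum_{s\le K}\pi_s'[r]+\sum_{j\le J}U_j[r],\\
\Delta(U_j[r],\chi_j[r])\le2\eta_r(u+q),\qquad\Delta(V_j[r],\lambda_j[r])\le3\eta_r(u+q).
\end{gather*}
\end{lemma}

\begin{proof}
Give each site $K$ slots. Fill them with independent layers $\pi_1,\ldots,\pi_K$, independent of $X_0\sim\mu$. All ties below are broken by a fixed rule.

To produce segment $j$, repeat the following step $k$ times. From the current position $x$ of the chain, find the nearest site with a full slot. Remove the run from its first full slot, and draw the next $m$ steps of the chain from $x$ alongside that run. Let $U_j$ consist of the $k$ removed runs.

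At the end of the segment, match the sites of the $k$ empty slots optimally with $z_1,\ldots,z_k$. Draw a layer $\lambda_j$ independently of everything so far. Refill each empty slot with a run from its own site, drawn alongside the run of $\lambda_j$ from the matched site. Let $V_j$ consist of these new runs. After segment $J$, let $\pi_1',\ldots,\pi_K'$ be the contents of the slots. The asserted identity counts the runs that entered and left the pool.

Let $\mathcal H$ be the history consisting of the chain so far and the runs removed so far. We claim that, given $\mathcal H$, the runs in the full slots are always independent runs from their sites. This is true initially. In a removal step the slot is determined by $\mathcal H$, and the new information depends only on its content and on fresh randomness, so the claim persists. In a refill step the matching is determined by $\mathcal H$, while $\lambda_j$ is independent of $\mathcal H$ and of the old runs, so the claim persists again.

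Consequently the $\pi_s'$ are layers. Moreover, given $\mathcal H$, the next removed run and the next $m$ steps of the chain have the joint law of Assumption \ref{ass:con}. In particular the chain has the correct law.

Let $\alpha_j$ be the empirical measure of the starting points in segment $j$, so that $\Delta(\alpha_j,\rho)\le u+q$. By Lemma \ref{lem:greedy}, the greedy assignment has cost at most $2W_p(\alpha_j,\rho)$. By the triangle inequality, the refill matching has cost at most $3W_p(\alpha_j,\rho)$. Assumption \ref{ass:con} now gives both estimates.
\end{proof}

Any layer $\lambda$ can be coupled with a tuple $\tilde\lambda$ of $k$ independent stationary runs. To do so, draw a fresh sample of size $k$ from $\mu$, match it optimally to the sites, and draw runs from its points alongside those of $\lambda$. Then $\tilde\lambda[r]$ has the law of $\nu_k$, and
\begin{equation}\label{eq:layer}
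\Delta(\lambda[r],\tilde\lambda[r])\le\eta_r(a_k+q).
\end{equation}
Apply this to all layers in Lemma \ref{lem:pool}. Together, $\tilde\lambda_1,\ldots,\tilde\lambda_J$ form $Jk$ independent copies of $(X_1,\ldots,X_m)$. Define
\[
T_r=\sum_{j\le J}(\chi_j[r]-\mu),\qquad\tilde T_r=\sum_{j\le J}(\tilde\lambda_j[r]-\mu).
\]
Omitting $[r]$ from the notation, Lemma \ref{lem:pool} gives
\[
T_r-\tilde T_r=\sum_{j\le J}\bigl((\chi_j-U_j)+(V_j-\tilde\lambda_j)\bigr)
+\sum_{s\le K}\bigl((\pi_s-\tilde\pi_s)-(\pi_s'-\tilde\pi_s')\bigr)+\sum_{s\le K}(\tilde\pi_s-\tilde\pi_s').
\]
Choose the sites with $q\le a_k$, which some realization of $\nu_k$ achieves, and let $v=\max(u,a_k)$. By \eqref{eq:lin}, for every $a>0$,
\begin{equation}\label{eq:key}
\|T_r-\tilde T_r\|_a\le2K\|\nu_k-\mu\|_a+CJ\eta_rv\Bigl(1+\frac{(1+\eta_r)v}{a}\Bigr)^{p-1}.
\end{equation}
This estimate still involves the unknown quantity $u$, but it also controls it.

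\begin{lemma}\label{lem:skeleton}
There is an integer $m_0\ge2$ with $m_0\lesssim1$ such that $u\le Ca_k$ for all $m\ge m_0$ and all $k$. Moreover, $b_n\lesssim a_n$.
\end{lemma}

\begin{proof}
Suppose $u\ge a_k$ and $\eta_m\le1$. Apply \eqref{eq:key} with $J=1$, $r=m$ and $a=u$. With \eqref{eq:lin} we obtain
\[
cu\le\|T_m\|_u\le Ca_k+C\eta_mu .
\]
The last term is absorbed once $\eta_m$ is below a constant depending only on $p$. This defines $m_0$.

Split $\{1,\ldots,n\}$ into residue classes modulo $m_0$. Each nonempty class has at least $n/(2m_0)$ elements. The first claim, \eqref{eq:doubling} and convexity of $W_p^p$ give $b_n\lesssim a_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $n\le m$, the two measures have the same law. If $m<m_0$, splitting into residue classes modulo $m$ gives $\Delta(\mu_n^{(m)},\mu)\lesssim a_n$, so any coupling works. Assume now that $m_0\le m<n$, and put $J=\lceil m^{8p}\rceil$.

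We construct a coupling and a decomposition
\[
\mu_n-\mu_n^{(m)}=\sum_{r=1}^m(S_r-\tilde S_r)+R
\]
with the properties
\begin{equation}\label{eq:three}
\|S_r-\tilde S_r\|\lesssim(m^{-2}+\kappa^rm^C)\,a_n,\qquad
\|S_r\|+\|\tilde S_r\|\lesssim m^{-1/(4p)}a_n,\qquad
\|R\|\le Ca_n/m .
\end{equation}
We use that $\kappa^mm^C\lesssim1$ for each fixed $C$.

\emph{Case 1: $n\ge(mJ)^{8p}$.} Use the coupling above with $k=\lfloor n/(mJ)\rfloor$, and complete the block sequence by further independent blocks. Put $S_r=(k/n)T_r$ and $\tilde S_r=(k/n)\tilde T_r$.

Lemma \ref{lem:skeleton} and \eqref{eq:doubling} give $v\le m^Ca_n$. By \eqref{eq:sparse}, $\|Z_k\|/n\le Cm^{-2}a_n$. So the first bound follows from \eqref{eq:key}.

Next, $\tilde S_r$ has the law of $Z_{Jk}/n$ with $Jk\le n/m$. Thus $\|\tilde S_r\|\le Cm^{-1/(4p)}a_n$ by \eqref{eq:sparse}. By stationarity,
\[
\|S_r\|=\|S_m\|\le\|\tilde S_m\|+\|S_m-\tilde S_m\|,
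\]
and the second bound follows.

The remainder $R$ has fewer than $2mJ$ terms, each distributed as $\pm Z_1/n$. By \eqref{eq:sparse}, each has seminorm at most $C(mJ)^{-2}a_n$. This gives the third bound.

\emph{Case 2: $n<(mJ)^{8p}$.} Now $a_1\le m^Ca_n$ by \eqref{eq:doubling}, and the classical coupling suffices. Couple each block of the chain with a run from a fresh point of law $\mu$. These runs are independent stationary blocks, and their concatenation $(\tilde X_i)$ satisfies $\E\, d(X_i,\tilde X_i)^p\le(\eta_ra_1)^p$ for $i\equiv r$ modulo $m$, $1\le r\le m$. Let
\[
S_r=\frac1n\sum_{i\le n,\ i\equiv r}(\delta_{X_i}-\mu),
\]
define $\tilde S_r$ likewise, and let $R=0$. Applying \eqref{eq:lin} term by term proves the first bound.

The sum $S_r$ has $N\le\min(n,2n/m)$ terms, and has the law of $\frac1n\sum_{i\le N}(\delta_{X_{im}}-\mu)$. The same termwise estimate gives $\|S_r\|\lesssim\|Z_N\|/n+\kappa^mm^Ca_n$. Since $\|\tilde S_r\|=\|Z_N\|/n$, the second bound follows from \eqref{eq:sparse}.

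\emph{Conclusion.} Use the second bound in \eqref{eq:three} for $r\le(C+2)\log m/(1-\kappa)$ and the first for all other $r$. This yields
\[
\|\mu_n-\mu_n^{(m)}\|\lesssim m^{-1/(4p)}(\log m)\,a_n\lesssim m^{-1/(5p)}a_n .
\]
Let $w=\Delta(\mu_n,\mu_n^{(m)})$. Since $b_n\lesssim a_n$, the lower bound in \eqref{eq:lin} gives $w^p\lesssim m^{-1/(5p)}a_n(a_n+w)^{p-1}$. This implies first $w\lesssim a_n$, and then $w^p\lesssim m^{-1/(5p)}a_n^p$.
\end{proof}

\subsection{Lower bound for the expectation}

If $b_n$ were much smaller than $a_n$, Lemma \ref{lem:pool} would show that the fluctuation of many layers is no larger than that of the pool. We show that this contradicts the growth in \eqref{eq:amp}.

\begin{proof}[Proof of Proposition \ref{prop:order}]
The upper bound is in Lemma \ref{lem:skeleton}. For the lower bound we may assume $\delta:=b_n/a_n\le1$. Take $m=1$ and $k=n$, and choose sites with $q\le b_n$ from a realization of $\mu_n$. We identify a layer with its empirical measure.

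Apply Lemma \ref{lem:pool} with $L$ segments:
\[
\sum_{j\le L}(\lambda_j-\mu)=\sum_{j\le L}\bigl((\lambda_j-V_j)+(U_j-\chi_j)+(\chi_j-\mu)\bigr)+\sum_{s\le K}(\pi_s'-\pi_s).
\]
By \eqref{eq:layer}, every layer is at $\Delta$-distance $\lesssim a_n$ from $\mu$. Lemma \ref{lem:lin} gives $\|\rho P-\mu\|\lesssim b_n$, and therefore
\begin{equation}\label{eq:layers}
\Bigl\|\sum_{j\le L}(\lambda_j-\rho P)\Bigr\|\lesssim(1+L\delta)\,a_n .
\end{equation}

Next we replace the fixed sites by random ones. Match $Y_1,\ldots,Y_{Ln}$ with $L$ copies of each site, choosing uniformly among the optimal matchings. Let $z_{j(i)}$ be the partner of $Y_i$. By exchangeability, $\E\, d(Y_i,z_{j(i)})^p\le(a_{Ln}+q)^p$.

Fix an integer $I\le L$. For $i\le In$, draw coupled steps $Y_i'$ from $Y_i$ and $Y_i''$ from $z_{j(i)}$, conditionally independently over $i$. The points $Y_i''$ can be completed to $L$ independent layers. Hence $\frac1n\sum_{i\le In}(\delta_{Y_i''}-\delta_{z_{j(i)}}P)$ is a conditional expectation of a copy of the sum in \eqref{eq:layers}. By Lemma \ref{lem:lin}, the measure $M=\frac1n\sum_{i\le In}(\delta_{Y_i'}-\delta_{Y_i}P)$ satisfies
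\[
\|M\|\lesssim(1+L\delta)\,a_n+I(a_{Ln}+q).
\]

Now run $In$ independent stationary chains. Let $\xi_h$ be $1/n$ times the sum of their centered Dirac masses at time $h$. Then
\[
\xi_h=\xi_0P^h+\sum_{l=1}^h(\xi_l-\xi_{l-1}P)P^{h-l}.
\]
Each $\xi_h$ has the law of $Z_{In}/n$, and each $\xi_l-\xi_{l-1}P$ has the law of $M$. Let $h\to\infty$ and use Lemmas \ref{lem:lin} and \ref{lem:decay}. We obtain
\begin{equation}\label{eq:flat}
\|Z_{In}\|/n\lesssim\bigl(1+L\delta+I(L^{-1/2}+\delta)^{1/p}\bigr)a_n .
\end{equation}
On the other hand, \eqref{eq:amp} with $k=n$ and $l=L'n$, together with Lemma \ref{lem:decay}, gives
\begin{equation}\label{eq:grow}
\sqrt J\,a_n\le C\|Z_{JL'n}\|/n+CJ(L'^{-1/2}+\delta)^{1/p}a_n .
\end{equation}
Choose $L'=\lceil J^{2p}\rceil$, $I=JL'$ and $L=\lceil I^{2p}\rceil$. If $\delta\le1/L$, then \eqref{eq:flat} and \eqref{eq:grow} give $\sqrt J\le B$, where $B\lesssim1$ does not depend on $J$. For $J=\lfloor B^2\rfloor+1$ this is impossible. With this choice, therefore, $\delta>1/L$ and $L\lesssim1$.
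\end{proof}

\subsection{Limit theorems}

From now on $p=1$.

\begin{proof}[Proof of Theorem \ref{thm:one}]
By Theorem \ref{thm:main}, it suffices to show that $W_1(\mu_n^{(m)},\mu)/a_n\to1$ in $L^1$ for each fixed $m$. The idea is that the cost is nearly additive over small cells, and that a small cell sees at most one point of each block.

Fix $\varepsilon\in(0,1)$ and take $\delta$ from Assumption \ref{ass:spread}. Constants in $O(\cdot)$ may depend on everything except $n$. Note that $O(n^{-1/2})=o(a_n)$.

\emph{Step 1: separated cells.} The points $X_1,\ldots,X_m$ are almost surely distinct. Partition $\X$ into countably many sets of small diameter and use inner regularity. This gives finitely many disjoint compact sets $A_j$ such that, with probability at least $1-\delta$, the points $X_1,\ldots,X_m$ lie in $m$ different sets $A_j$. Call such a block good, and let $A=\bigcup_jA_j$.

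Let $\sigma_r$ be the law of $X_r$ restricted to the event that the block is not good. Put $\bar\sigma=\frac1m\sum_r\sigma_r$ and $\sigma=\mu-\bar\sigma$. Define $\zeta$ as $1/n$ times the sum of the Dirac masses in the complete good blocks of $\mu_n^{(m)}$, minus $\sigma$. Since $k\,a_k(\nu)$ increases with $k$ for every $\nu$,
\[
\E|\mu_n^{(m)}-\mu-\zeta|_*\le\sum_{r\le m}a_n(\sigma_r^\circ)+O(1/n)\le(m\varepsilon+o(1))\,a_n .
\]
In the independent sample, discard each $Y_i$ with probability $(\mathrm d\bar\sigma/\mathrm d\mu)(Y_i)$. Define $\zeta'$ in the same way from the retained points. Then
\[
\E|\nu_n-\mu-\zeta'|_*=a_n(\bar\sigma^\circ)\le(\varepsilon+o(1))\,a_n .
\]

Both $\zeta$ and $\zeta'$ are supported on $A$. In both models, the points in $A_j$ form a binomial number of independent draws from $\sigma(\cdot\mid A_j)$. That number has mean $n\sigma(A_j)+O(1)$ and variance $O(n)$. So for each $j$ separately, the restrictions of $\zeta$ and $\zeta'$ to $A_j$ can be coupled with expected total variation distance $O(n^{-1/2})$.

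\emph{Step 2: additivity.} Let $R=1+\max_Ad(o,\cdot)$. Let $\mathcal F$ be the set of $1$-Lipschitz functions $A\to[-R,R]$, and put $\Phi(\xi)=\sup_{f\in\mathcal F}\xi(f)$. Every $f\in\mathcal F$ has a $1$-Lipschitz extension with $|f(o)|\le2R$. Hence, for $\xi$ supported on $A$,
\[
|\xi|_*\le\Phi(\xi)\le|\xi|_*+2R|\xi(A)| .
\]
For $\xi=\zeta$ and $\xi=\zeta'$, the last term has mean $O(n^{-1/2})$.

Let $s\in(0,1]$ be a lower bound for the distances between the sets $A_j$. By the Arzel\`a--Ascoli theorem, $\mathcal F$ has a finite $(\varepsilon s/2)$-net $(f_l)$ in the uniform norm. Define
\[
\Phi_l(\xi)=\sum_j\sup\Bigl\{\int_{A_j}f\,\mathrm d\xi:\ f\text{ is $1$-Lipschitz on }A_j,\ |f-f_l|\le\varepsilon s/2\text{ on }A_j\Bigr\}.
\]
Functions chosen in this way on the separate cells combine to an element of $(1+\varepsilon)\mathcal F$. Therefore
\[
\Phi\le\max_l\Phi_l\le(1+\varepsilon)\Phi .
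\]

\emph{Step 3: concentration.} Each summand of $\Phi_l$ depends on one cell only. By Step 1,
\[
\E\Phi_l(\zeta)=\E\Phi_l(\zeta')+O(n^{-1/2}).
\]
Changing one block or one sample point changes $\Phi_l$ by $O(1/n)$. By the Efron--Stein inequality, $\Phi_l(\zeta)$ and $\Phi_l(\zeta')$ have variance $O(1/n)$. Thus both $\max_l\Phi_l(\zeta)$ and $\max_l\Phi_l(\zeta')$ are within $O(n^{-1/2})$ in $L^1$ of the number
\[
v_n=\max_l\E\Phi_l(\zeta')\le(4+o(1))\,a_n .
\]
It follows that $W_1(\mu_n^{(m)},\mu)$ and $W_1(\nu_n,\mu)$ are both within $((m+4)\varepsilon+o(1))a_n$ of $v_n$ in $L^1$. The second variable has mean $a_n$, so
\[
\limsup_n\E\bigl|W_1(\mu_n^{(m)},\mu)/a_n-1\bigr|\le2(m+4)\varepsilon .
\]
Letting $\varepsilon\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
We use two classical facts \cite[Section 10.1]{LT}. If the normalized sums of centered i.i.d.\ variables in a separable Banach space converge in law, then their norms have bounded means. If the normalized sums of centered real i.i.d.\ variables are bounded in $L^1$, then the variance is finite.

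By the first fact and Proposition \ref{prop:order}, either (a) or (b) implies that both $\sqrt n\,a_n$ and $\sqrt n\,b_n$ are bounded. Put $M=\sup_n\sqrt n\,a_n$. By the second fact, $\mu\in\cP_2$. Hence $P^rf\to\mu(f)$ exponentially fast in $L^2(\mu)$ for every Lipschitz $f$.

\emph{(a) implies (b).} Fix $m$. Each residue class of the block sequence is an i.i.d.\ sample from $\mu$. Thus $\sqrt n(\mu_n^{(m)}-\mu)$ is a sum of $m$ tight sequences, and so is tight. By the central limit theorem for the blocks, it converges to a centered Gaussian $G_m$ with
\[
\var G_m(f)=\frac1m\var\Bigl(\sum_{r\le m}f(X_r)\Bigr).
\]
By Theorem \ref{thm:main}, $\sqrt n\,\E|\mu_n-\mu_n^{(m)}|_*\lesssim Mm^{-1/5}$ uniformly in $n$. The laws of $\sqrt n(\mu_n-\mu)$ are therefore Cauchy in the Prokhorov metric, and their limit is the limit of the laws of $G_m$. This limit is Gaussian with the stated variance.

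\emph{(b) implies (a).} Let $G$ be the limit in (b). The kernel $P^r$ acts on $\mathbb B$ with norm at most $\eta_r$. The chain is ergodic, since $\mu$ is its only invariant law in $\cP_1$. For Lipschitz $f$ we have the standard martingale decomposition
\[
\sum_{i\le n}(f-Pf)(X_i)=\sum_{i\le n}\bigl(f(X_{i+1})-Pf(X_i)\bigr)+f(X_1)-f(X_{n+1}).
\]
By the central limit theorem for stationary ergodic martingale differences, $G'=G-GP$ is centered Gaussian with $\var G'(f)=\mu(f^2)-\mu((Pf)^2)$. Take independent copies $G_r'$. The series $\Gamma=\sum_{r\ge0}G_r'P^r$ converges in $L^1(\mathbb B)$. The variances telescope, so $\Gamma$ is Gaussian with $\var\Gamma(f)=\var_\mu f$.

It remains to prove that $\sqrt n(\nu_n-\mu)$ is tight. Fix $L\in\N$ and take an optimal plan from $\nu_{Ln}$ to $\mu$. Let $\omega_i$ be its conditional law given the source point $Y_i$. Then
\[
\frac1{Ln}\sum_{i\le Ln}\omega_i=\mu,\qquad\E|\delta_{Y_i}-\omega_i|_*=a_{Ln}.
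\]
Let $g_i$ be independent standard normal variables. Given the sample, $(Ln)^{-1/2}\sum_{i\le n}g_i(\omega_i-\mu)$ is Gaussian. By Jensen's inequality, its variance at any $f$ is at most $\var_\mu f$. By Anderson's inequality, its expected distance to a finite-dimensional subspace $F\subset\mathbb B$ is at most $\E\dist(\Gamma,F)$.

Now symmetrize, replace $\delta_{Y_i}$ by $\omega_i$, and replace the signs by the $g_i$ as in \eqref{eq:jen}. This gives, for all $n$,
\[
\E\dist\bigl(\sqrt n(\nu_n-\mu),F\bigr)\le\frac{2M}{\sqrt L}+\sqrt{2\pi L}\;\E\dist(\Gamma,F).
\]
Choosing first $L$ and then $F$ makes the right-hand side arbitrarily small. Since the norms have bounded means, the sequence is tight. The real central limit theorem identifies the limit as $\Gamma$, which proves (a).
\end{proof}

\end{document}
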